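# The price of rounded search points in smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smooth convex minimization in $\mathbb{R}^n$, with the Euclidean norm, when the oracle can be called only on a fixed set of $2^{bn}$ points, that is, with $b$ bits per coordinate. The oracle may be exact, and the method may be randomized and use unlimited internal precision. Let $L$ be the Lipschitz constant of the gradient and $R$ a bound on the norm of a minimizer. For $n\ge 4^b\,\mathrm{poly}(b)$, we prove that the best worst-case accuracy after $k$ calls, over all such sets and all methods, is
$$LR^2\left(\frac1{k^2}+\frac{2^{-b}}{\sqrt k}+4^{-b}\right)$$
up to a factor polynomial in $b$. For the cubic grid in high dimension, we obtain the optimal rate up to an absolute constant, also with stochastic noise of level $\sigma\le LR$. Rounding of the search points alone therefore forces the error accumulation of fast gradient methods, whatever the rounding rule. In high dimension, accuracy $\epsilon$ can be reached with $\frac12\log_2(LR^2/\epsilon)$ bits per coordinate, whereas reaching it at the accelerated rate takes $\frac34\log_2(LR^2/\epsilon)$ bits, up to lower-order terms.

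**Keywords:** smooth convex optimization, fast gradient method, inexact oracle, finite precision, stochastic rounding, lower complexity bounds.

## 1 Introduction

This paper concerns the problem $\min_x f(x)$, where $f$ is smooth and convex but its first-order information is available only at points that can be written in a given number format.

When the search points are unrestricted, the fast gradient method has the optimal rate $O\left(\frac{LR^2}{k^2}\right)$ [14, 15]. An unbiased noise of level $\sigma$ adds the term $\frac{\sigma R}{\sqrt k}$ [9]. A bias is more harmful. For a stochastic $(\delta,L)$-oracle, Devolder [3] obtained the rate $O\left(\frac{LR^2}{k}+\frac{\sigma R}{\sqrt k}+\delta\right)$ with a gradient method and $O\left(\frac{LR^2}{k^2}+\frac{\sigma R}{\sqrt k}+k\delta\right)$ with a fast one. Intermediate methods were developed in [5, 7].

The accumulation term $k\delta$ is unavoidable over the class of all $(\delta,L)$-oracles [4]. The reason is that this class contains the subgradient oracles of non-smooth functions. That argument does not tell us whether a specific error, made on a smooth function, must accumulate.

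Two such errors are listed in [3]. The first is an additive error in the gradient, which need not accumulate on a bounded set [1]. The second is the evaluation of the gradient at a shifted point. A shift of length $r$ gives $\delta=Lr^2$.

The most common shift is rounding, and it looks much milder than an arbitrary bias. The grid does not depend on $f$. The method knows the shift, and can choose it, randomize it, or compensate for it later. Every answer is the true gradient of one smooth convex function at a known point.

We prove that, in high dimension, none of this improves the worst-case rate. Our results hold for the Euclidean norm and for all randomized methods.

1. For a cubic grid with covering radius $r\le R$, a noise level $\sigma\le LR$, and $n\ge C(R/r)^2\ln^3(eR/r)$, the optimal rate is
$$\Theta\left(\frac{LR^2}{k^2}+\frac{(\sigma+Lr)R}{\sqrt k}+Lr^2\right)$$
(Theorem 3). The term $k\delta$ of a fast method therefore cannot be replaced by $k^q\delta$ with $q<1$.
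2. No other fixed format is substantially better. For every set of $2^{bn}$ points, with $b\ge3$ and $n\ge b^C4^b$, the same lower bound holds with $r=2^{-b}R$, up to a factor $b^C$ (Theorem 4).
3. Consequently, in high dimension, acceleration needs asymptotically 50% more bits than are needed to solve the problem at all. At the smallest sufficient precision, the rate of the plain gradient method is optimal up to logarithmic factors (Section 7.3).

The contribution lies in the lower bounds. The matching method is a variant of those in [5, 7].

Upper bounds for gradient methods with rounded points are given in [11]. Lower bounds are known for quantized gradients and limited communication [12, 13, 16], and for relative errors in the gradient [17]. Here the answers of the oracle can be exact, and only its input is restricted. To our knowledge, the loss of acceleration has not been established in this model.

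**Remark 1** If an adversary may choose each shift as a function of $f$, a lower bound follows easily from the non-smooth case. Indeed, a subgradient $g$ at $x$ is the gradient of the Moreau envelope at $x+g/L$. This argument does not apply when the admissible points are fixed before $f$ and the method selects among them.

Section 2 defines the model, and Section 3 gives the upper bound. Section 4 develops the geometric tool that is used in Section 5 to construct the worst-case function. Sections 6 and 7 treat the cubic grid and arbitrary formats.

## 2 Smooth convex problem with restricted search points

### 2.1 Problem class and oracle

We denote by $\|\cdot\|$ the Euclidean norm and by $\mathbb B(x,\rho)$ a closed ball. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

Let $\mathcal F(L,R)$ be the class of convex functions $f:\mathbb R^n\to\mathbb R$ that have an $L$-Lipschitz gradient and a minimizer $x^*\in\mathbb B(0,R)$. We write $f^*=f(x^*)$.

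A *format* is a nonempty countable set $S\subset\mathbb R^n$. It is a *$b$-bit format* if $|S|\le2^{bn}$. Called at $x\in S$, the oracle returns $(F,G)$ such that, conditionally on the past,
$$E[F]=f(x),\qquad E[G]=\nabla f(x),\qquad E\|G-\nabla f(x)\|^2\le\sigma^2 .$$
The *exact oracle* returns $(f(x),\nabla f(x))$.

A $k$-step method makes $k$ adaptive, possibly randomized calls in $S$. It then returns a point $y_k\in\mathbb R^n$, which need not belong to $S$. It knows $S,L,R,\sigma$ and $k$. We define
$$\mathrm{Risk}_k(S,\sigma)=\inf_{\text{method}}\ \sup_{f\in\mathcal F(L,R),\ \text{oracle}}E[f(y_k)-f^*].$$
The same quantity for the exact oracle is denoted by $\mathrm{Risk}_k(S)$. Clearly $\mathrm{Risk}_k(S)\le\mathrm{Risk}_k(S,\sigma)$.

### 2.2 Examples

**Fixed-point arithmetic.** Here $S=h\mathbb Z^n$, and every point is within $r=h\sqrt n/2$ of $S$. Rounding to the nearest point, stochastic rounding and error feedback are all particular methods. They may keep an exact copy of their iterates.

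**An oracle with an input of bounded length.** Suppose that the oracle decodes its search point from a string of $bn$ bits, without using previous calls. The decoded points form a $b$-bit format. This covers floating-point numbers and vector quantizers. It also covers scale factors and pseudo-random rotations whose descriptions are part of the string.

**Remark 2** The worst-case function may depend on $S$ and $k$. The model does not cover an oracle that stores a high-precision point and receives increments. Nor does it cover a grid that is translated by a continuous random vector after $f$ has been chosen.

## 3 Rounded Intermediate Gradient Method

### 3.1 Scheme

Assume that every point of $Q=\mathbb B(0,R)$ is within distance $r>0$ of $S$. Put $\bar\sigma^2=\sigma^2+4L^2r^2$ and
$$\alpha=\frac R{\bar\sigma\sqrt k},\quad \alpha_i=\min\Big\{\frac i{8L},\alpha\Big\},\quad A_i=\sum_{j=1}^i\alpha_j,\quad \Lambda_i=\max\{\alpha_i,4L\alpha_i^2\},\quad\tau_i=\frac{\alpha_i}{\Lambda_i}.$$
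Since $A_i\ge i\alpha_i/2\ge4L\alpha_i^2$, we have $\alpha_i\le\Lambda_i\le A_i$.

- **Initialization.** Let $y_0=z_0=0$.
- **Iteration** $i=1,\dots,k$.
  1. Let $x_i=\tau_iz_{i-1}+(1-\tau_i)y_{i-1}$.
  2. Obtain $G_i$ at a point $\bar x_i\in S$ with $\|\bar x_i-x_i\|\le r$.
  3. Let $z_i$ be the projection of $z_{i-1}-\alpha_iG_i$ on $Q$.
  4. Let $v_i=\tau_iz_i+(1-\tau_i)y_{i-1}$ and $y_i=\big((A_i-\Lambda_i)y_{i-1}+\Lambda_iv_i\big)/A_i$.

### 3.2 Convergence rate

We include the analysis, which follows [5, 7], for completeness.

**Theorem 1** For every $f\in\mathcal F(L,R)$,
$$E[f(y_k)-f^*]\le\frac{8LR^2}{k^2}+\frac{2(\sigma+2Lr)R}{\sqrt k}+Lr^2 .$$

*Proof.* Let $\hat f_i\le f$ be the linearization of $f$ at $\bar x_i$, and let $\xi_i=G_i-\nabla f(\bar x_i)$. Smoothness gives $f(v_i)\le\hat f_i(v_i)+L\|v_i-x_i\|^2+Lr^2$. By convexity and $L\Lambda_i\tau_i^2\le\frac14$,
$$A_if(y_i)-A_{i-1}f(y_{i-1})\le\alpha_i\hat f_i(z_i)+\tfrac14\|z_i-z_{i-1}\|^2+\Lambda_iLr^2 .$$
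By the optimality condition of the projection and Young's inequality, the right-hand side is at most
$$\alpha_if^*+\tfrac12\|z_{i-1}-x^*\|^2-\tfrac12\|z_i-x^*\|^2+\alpha_i\langle\xi_i,x^*-z_{i-1}\rangle+\alpha_i^2\|\xi_i\|^2+\Lambda_iLr^2 .$$
We sum, take expectations, and use $\Lambda_i\le\alpha_i+4L\alpha_i^2$ and $\sum_i\alpha_i^2\le\alpha A_k$. This gives
$$E[f(y_k)-f^*]\le\frac{R^2}{2A_k}+\alpha\bar\sigma^2+Lr^2 .$$
The result follows from $A_k\ge k\alpha_k/2$. □

## 4 The machinery of porous sets

Our lower bound rests on one geometric fact. If a set leaves enough empty space at some scale, there is a subspace $T$ with the following property: the component of a point of the set orthogonal to $T$ almost determines its component in $T$.

Fix a length $0<s\le R$. In Sections 4 and 5 we put
$$\ell=\lceil\ln(9R/s)\rceil,\qquad m=\lceil2^{15}\ell^2R^2/s^2\rceil,\qquad\text{and assume}\quad n\ge2m\ell. \tag{4.1}$$
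We use two standard estimates for a $d$-dimensional ball of radius $\rho$. Its volume is at most $(2\pi e\rho^2/d)^{d/2}$, and it can be covered by $(1+2\rho/\Delta)^d$ balls of radius $\Delta$.

**Definition 1** Let $C_0=2^{12}$, $s\le r\le R$ and $D\ge C_0r$. A set $A\subset\mathbb B(0,R)$ is *$(r,D)$-porous* if there is a finite set $\mathcal N$ such that

- every point of $A$ is within distance $r$ of $\mathcal N$;
- every ball of radius $D$ contains at most $\left(\frac D{C_0r}\right)^n$ points of $\mathcal N$.

For a subspace $T$, we denote by $P$ the orthogonal projector on $T^\perp$.

**Lemma 1** Let $S_i$ be $(r_i,D_i)$-porous for $i=1,\dots,I$, where $I\le2\ell$. There is an $m$-dimensional subspace $T$ such that, for all $i$ and all $x\in\mathbb R^n$, the *fiber*
$$S_i(x)=\{x'\in S_i:\ \|P(x'-x)\|\le3r_i\}$$
lies within distance $D_i$ of an affine subspace of dimension at most $\ell$.

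The proof is a Euclidean analogue of the list-decoding argument for random linear codes [19].

*Proof.* Let $T$ be the kernel of an $(n-m)\times n$ matrix $M$ with independent standard Gaussian entries. We have $\|M\|\le3\sqrt n$ except with probability $e^{-n/2}$ [2].

Fix one of the sets, with parameters $r,D,\mathcal N$. We may assume $D<R$, since the claim is otherwise trivial, and $\mathcal N\subset\mathbb B(0,2R)$. Then
$$|\mathcal N|\le(1+4R/D)^n\left(\frac D{C_0r}\right)^n\le e^{\ell n}.$$

Suppose that $\|M\|\le3\sqrt n$ and that some fiber violates the claim. Replace each of its points by a point of $\mathcal N$ at distance at most $r\le D/2$. The new points are not all within $D/2$ of an affine subspace of dimension at most $\ell$. Their projections by $P$ are within $8r$ of each other. We can therefore choose successively $z_0,\dots,z_{\ell+1}\in\mathcal N$ such that, for $j\ge1$,
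$$d_j:=\mathrm{dist}\big(z_j,\mathrm{aff}(z_0,\dots,z_{j-1})\big)>D/2,\qquad\|M(z_j-z_0)\|\le24r\sqrt n. \tag{4.2}$$

We bound the expected number of such sequences. Fix a sequence satisfying the first condition. Given the images under $M$ of the previous differences, $M(z_j-z_0)$ is Gaussian with covariance $d_j^2$ times the identity. Since $m\le n/2$ and $d_j\le4R$, the volume estimate bounds the conditional probability of the second condition by
$$(56r/d_j)^{n-m}\le e^{m\ell}(56r/d_j)^n. \tag{4.3}$$

Now fix $z_0,\dots,z_{j-1}$ and $\Delta\ge D/2$, and count the points $z_j$ with $\Delta<d_j\le2\Delta$. Their projections on the affine hull lie in a ball of radius $4R$ and dimension at most $\ell$. Hence the points themselves lie in $e^{\ell^2}$ balls of radius $3\Delta$. Each of these is covered by $(8\Delta/D)^n$ balls of radius $D$. The number of points is thus at most
$$e^{\ell^2}\left(\frac{8\Delta}{C_0r}\right)^n .$$

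At most $e^\ell$ values $\Delta=D/2,D,2D,\dots$ are needed. The sum of the bounds (4.3) over all choices of $z_j$ is therefore at most
$$e^{(m+\ell+1)\ell}(448/C_0)^n\le(448e/C_0)^n\le e^{-n}.$$
Summing over $z_{\ell+1},\dots,z_0$ in this order, we find that the expected number of sequences (4.2) is at most $e^{\ell n}e^{-(\ell+1)n}=e^{-n}$.

The total probability of failure is at most $2\ell e^{-n}+e^{-n/2}<1$. □

## 5 The worst-case function

### 5.1 Construction

We start from a smoothed maximum of linear functions with hidden orthonormal gradients, as in [6, 8, 14, 18]. If many pieces are tied, smoothing averages their gradients, and one call reveals the direction of the solution. The classical remedy is a decreasing staircase of constant offsets. The total height of this staircase limits the number of pieces, and leads to the bound $LR^2/k^2$.

We let the offsets depend on $Px$ instead. By Lemma 1, the projection of an admissible point almost determines the progress made at that point. We can therefore put a short staircase exactly where it is needed. A quadratic term in $Px$ restores convexity.

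Let $I\ge1$, let $2\le B_1<\dots<B_I$ be powers of two, and let $K\ge2^I(k+1)$ be an integer. Put
$$r_i=B_is,\qquad D_i=B_i^{3/2}s/6,\qquad H=\frac R{4\sqrt K}. \tag{5.1}$$

**Assumption A**

1. We have $r_I\le H/8$.
2. The finite sets $S_1,\dots,S_I\subset\mathbb B(0,R)$ and the subspace $T$ satisfy the conclusion of Lemma 1.
3. There is $w\in\mathbb B(0,R/2)$ such that every $x\in S\cap\mathbb B(0,R)$ with $\|P(x-w)\|\le2H$ belongs to some $S_i$.

In particular,
$$16s\le H\le R/8,\qquad\sum_i2r_i\le H/2,\qquad I\le2\ell,\qquad K\le R^2/s^2 .$$

Let $a_1,\dots,a_K$ be orthonormal vectors of $T$. For $x'\in S_i$, define the *progress* $p_i(x')$ as the largest multiple $p$ of $B_i$ in $[0,K]$ such that
$$\langle a_j,x'-w\rangle\ge r_i/2\qquad\text{for all }1\le j\le p .$$

Let $\psi(y)=\sqrt{\|y\|^2+s^2}-s$. This function is 1-Lipschitz, its Hessian has norm at most $1/s$, and $\psi(y)\ge\|y\|-s$. The offsets are
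$$u_{ij}(x)=\max\Big\{0,\ \max_{x'\in S_i}\big[s\min\{2B_i,\ 2B_i+p_i(x')-j\}-\psi(P(x-x'))\big]\Big\}. \tag{5.2}$$
They are 1-Lipschitz, take values in $[0,2r_i]$, and are nonincreasing in $j$.

With $Z=w+(T\cap\mathbb B(0,R/4))$, define
$$\varphi_0(x)=\mathrm{dist}(x,Z)-H,\qquad\varphi_j(x)=-\langle a_j,x-w\rangle+\sum_{i=1}^Iu_{ij}(x)\quad(1\le j\le K),$$
and $\Phi=\max_{0\le j\le K}\varphi_j$. All these functions are $(I+1)$-Lipschitz. Finally, let
$$f(x)=\Gamma\left[\min_z\Big\{\Phi(z)+\frac{\|x-z\|^2}{2\lambda}\Big\}+\frac Is\|P(x-w)\|^2\right], \tag{5.3}$$
where
$$\lambda=\frac s{32(I+1)^2},\qquad\Gamma=\frac{Ls}{33(I+1)^2}.$$
By the Lipschitz property of $\Phi$, every minimizer $z$ in (5.3) satisfies
$$\|z-x\|\le\frac s{16(I+1)},\qquad\text{and}\qquad f(x)\ge\Gamma\Big(\Phi(x)-\frac s{64}\Big). \tag{5.4}$$

**Lemma 2** We have $f\in\mathcal F(L,R)$ and $f^*\le-\Gamma H/2$.

*Proof.* Each term in (5.2) becomes convex when $\frac1{2s}\|P(x-w)\|^2$ is added to it. Hence $\Phi(z)+\frac I{2s}\|P(z-w)\|^2$ is convex. The quadratic form
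$$\frac{\|x-z\|^2}{2\lambda}+\frac Is\|P(x-w)\|^2-\frac I{2s}\|P(z-w)\|^2$$
in $(x-w,z-w)$ is nonnegative, because $\frac1{2\lambda}\ge\frac Is$. Thus $f$ is a partial minimum of a jointly convex function, and is convex.

We have $\Gamma(1/\lambda+2I/s)\le L$. Therefore $f-\frac L2\|\cdot\|^2$ is a minimum of concave functions, and is concave. Together with convexity, this shows that $f$ has an $L$-Lipschitz gradient.

The point $x^\circ=w+H\sum_ja_j$ belongs to $Z$ and satisfies $\Phi(x^\circ)\le-H/2$. Hence $f(x^\circ)\le-\Gamma H/2$. By (5.4) and $\Phi\ge\varphi_0$, the function $f$ is coercive and its minimizers are within distance $H$ of $Z$. They lie in $\mathbb B(0,R)$. □

### 5.2 General lower bound

Call an index $j\in\{1,\dots,K\}$ *admissible* if
$$(j-1)\bmod B_i<B_i/2\qquad\text{for all }i.$$
This means that $I$ specified binary digits of $j-1$ vanish. Setting these digits to zero maps $\{0,\dots,K-1\}$ into itself and is at most $2^I$-to-one. There are therefore at least $k+1$ admissible indices.

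Let $f_j$ be defined like $f$, with two changes. We keep only the pieces $\varphi_0,\dots,\varphi_j$, and we require $p<j$ in the definition of progress. Then $f_j$ depends on the vectors $a_1,\dots,a_K$ only through $a_1,\dots,a_j$.

For $x\in S$, take the $I$ affine subspaces that Lemma 1 associates with $x$ and translate them by $-w$. Let $\Pi_x$ be the orthogonal projector on the linear span of these translates and of $x-w$. It does not depend on the vectors $a_j$, and its rank is at most $1+I(\ell+1)\le3\ell^2$. We call $x$ *$j$-generic* if
$$\|\Pi_xa_{j'}\|\le\frac s{16R}\qquad\text{for all }j'\ge j. \tag{5.5}$$

**Lemma 3** If $j$ is admissible and $x\in S$ is $j$-generic, then $f=f_j$ in a neighborhood of $x$.

*Proof.*

**1. Every $x'\in S_i(x)$ satisfies $p_i(x')<j$.**

Write $x'-w=v+e$ with $v=\Pi_x(x'-w)$. Then $\|v\|\le2R$ and $\|e\|\le D_i$. By (5.5), $|\langle a_{j'},v\rangle|\le s/8\le r_i/4$ for $j'\ge j$.

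Suppose that $p_i(x')\ge j$. Since $j$ is admissible, there are more than $B_i/2$ indices $j'$ in $[j,p_i(x')]$. Each of them satisfies $\langle a_{j'},e\rangle\ge r_i/4$. Bessel's inequality gives $\|e\|^2\ge B_i^3s^2/32>D_i^2$, a contradiction.

On $\mathbb B(x,s)$, a point $x'\in S_i\setminus S_i(x)$ contributes at most $2r_i-(3r_i-2s)\le0$ to (5.2), whatever its progress. Hence the restriction $p<j$ changes no offset on this ball.

**2. For every $j'>j$,**
$$\varphi_{j'}(x)\le\max_{0\le t\le j}\varphi_t(x)-s/4. \tag{5.6}$$

Let $d=\mathrm{dist}(x,Z)$. Suppose first that $d>2H$. By (5.5) and $\|x-w\|\le R/4+d$, we have $\varphi_{j'}(x)\le s/64+d/16+H/2$. Thus
$$\varphi_0(x)-\varphi_{j'}(x)\ge3H/8-s/64\ge s/4 .$$

Suppose now that $d\le2H$. Then $\|x-w\|\le R/2$, and $x$ belongs to some $S_i$ by Assumption A. Moreover, $|\langle a_t,x-w\rangle|\le s/8$ for all $t\ge j$. There are two cases. In both, we use that all offsets are nonincreasing in their second index.

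- *Case $u_{i,j+1}(x)>0$.* The maximum in (5.2) is attained at some $x'\in S_i(x)$, and $p_i(x')<j$ by Step 1. The same point $x'$ gives $u_{ij}(x)\ge u_{i,j+1}(x)+s$. Hence $\varphi_j(x)-\varphi_{j'}(x)\ge s-s/4$.
- *Case $u_{i,j+1}(x)=0$.* Put $p=p_i(x)$. The choice $x'=x$ in (5.2) shows that $p+2B_i\le j+1$, so $p+B_i\le j$. By maximality of $p$, some $t\in(p,p+B_i]$ satisfies $\langle a_t,x-w\rangle<r_i/2$. The choice $x'=x$ also gives $u_{it}(x)\ge r_i$, whereas $u_{ij'}(x)=0$. Hence $\varphi_t(x)-\varphi_{j'}(x)\ge r_i/2-s/8\ge s/4$.

This proves (5.6).

**3. Conclusion.**

By Steps 1 and 2 and the Lipschitz property, the maxima $\Phi$ used for $f$ and for $f_j$ agree on $\mathbb B\big(x,\frac s{8(I+1)}\big)$. The first inequality in (5.4) holds for both functions. Therefore $f=f_j$ on $\mathbb B\big(x,\frac s{16(I+1)}\big)$. □

**Theorem 2** Under (4.1) and Assumption A,
$$\mathrm{Risk}_k(S)\ge\frac{LsR}{1056\,(I+1)^2\sqrt K}.$$

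*Proof.* Fix a method, and draw $(a_1,\dots,a_K)$ uniformly among the orthonormal $K$-tuples of $T$. Let $j_1<\dots<j_{k+1}$ be admissible indices.

Consider an auxiliary run in which call number $t$ is answered using $f_{j_t}$. Denote its search points by $x_1,\dots,x_k$ and its output by $x_{k+1}$. For the output, we use in (5.5) the projector on the span of $x_{k+1}-w$.

The point $x_t$ is determined by the random seed of the method and by the vectors $a_j$ with $j<j_t$. Condition on these. Each $a_{j'}$ with $j'\ge j_t$ is then uniform on the unit sphere of a subspace of dimension $m'\ge m-K\ge m/2$. Consequently,
$$E\|\Pi_{x_t}a_{j'}\|\le\sqrt{3\ell^2/m'}\le\frac s{32R}.$$

On this sphere, a 1-Lipschitz function exceeds its mean by $\theta$ with probability at most $e^{-(m'-2)\theta^2/2}$ [10]. With $\theta=s/(32R)$, each inequality in (5.5) therefore fails with probability at most $e^{-4\ell^2}$. There are at most $K^2\le e^{4\ell}$ pairs $(t,j')$. Thus, with probability at least $1/2$, every $x_t$ is $j_t$-generic.

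On this event, Lemma 3 and induction show that the auxiliary run coincides with the run on $f$. Its output $y_k$ satisfies $\Phi(y_k)\ge-s/8$. Indeed, if $\mathrm{dist}(y_k,Z)\ge H$, then $\varphi_0(y_k)\ge0$. Otherwise $\varphi_K(y_k)\ge-s/8$ by (5.5).

By (5.4) and Lemma 2, we obtain $f(y_k)-f^*\ge\Gamma H/4$ on this event. The error is always nonnegative, so its average over the tuple and the seed is at least $\Gamma H/8$. Some fixed tuple gives at least this expected error. □

**Remark 3** Lemma 3 gives equality on a neighborhood. Theorem 2 thus remains true if the oracle also returns any higher derivatives that exist at the search point.

### 5.3 The other terms of the rate

**Lemma 4**

1. If $\mathbb B(w,\rho)\subset\mathbb B(0,R)$ has no point of $S$ in its interior, then $\mathrm{Risk}_k(S)\ge L\rho^2/3200$ for all $k$.
2. If $n\ge Ck^3\ln^3(ek)$, then $\mathrm{Risk}_k(S)\ge cLR^2/k^2$.
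3. If $\sigma\le LR$, then $\mathrm{Risk}_k(S,\sigma)\ge c\sigma R/\sqrt k$.

The last two bounds are classical [14, 18]. We recall their proofs for our model.

*Proof.* 1. The function $\chi(y)=y^1(1-\|y\|^2)_+^2$, where $y^1$ is the first coordinate, has a 20-Lipschitz gradient. Hence the functions
$$f_\pm(x)=\frac L4\|x-w\|^2\pm\frac{L\rho^2}{40}\,\chi\Big(\frac{x-w}\rho\Big)$$
are convex with $L$-Lipschitz gradients. They have the same values and gradients on $S$.

A gradient step from $w$ shows that both minima are at most $-L\rho^2/3200$. These minima are attained in $\mathbb B(w,\rho)$, since $f_\pm\ge0$ outside it. As $f_++f_-\ge0$, the two errors of any output add up to at least $2L\rho^2/3200$.

2. In Section 5.1, take $I=1$, $w=0$, any $m$-dimensional $T$, $K=2(k+1)$ and $s=H/(16K)$. Replace (5.2) by the constants $u_{1j}=(K-j)s\le H/2$, and let $\Pi_x$ project on the span of $x$.

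Lemma 2 is unchanged. In Lemma 3, Step 1 is not needed, and (5.6) holds for $d\le2H$ because $\varphi_j(x)-\varphi_{j'}(x)\ge s-s/4$. The proof of Theorem 2 then applies. Since $R/s=64K^{3/2}$, it gives the claim.

3. For $\sigma>0$, take $f_\pm(x)=\frac\mu2\|x\mp Re_1\|^2$ with $\mu=\sigma/(2R\sqrt k)\le L$. Add Gaussian noise of variance $\sigma^2$ to the first coordinate of the gradient. The $k$ gradient answers contribute $1/2$ to the Kullback–Leibler divergence between the two runs.

Add to the values a Gaussian noise whose variance, depending on $x$, is so large that they contribute at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/\sqrt2$. The claim follows from $f_++f_-\ge\mu R^2$ and $f_\pm^*=0$. □

## 6 The cubic grid

### 6.1 Optimal rate

**Theorem 3** Let $S=h\mathbb Z^n$, $r=h\sqrt n/2\le R$ and $n\ge C(R/r)^2\ln^3(eR/r)$. For all $k\ge1$ and $0\le\sigma\le LR$,
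$$\mathrm{Risk}_k(S,\sigma)=\Theta\left(\frac{LR^2}{k^2}+\frac{(\sigma+Lr)R}{\sqrt k}+Lr^2\right),$$
with absolute constants. The formula with $\sigma=0$ holds for the exact oracle.

*Proof.* The upper bound is Theorem 1. For the lower bound, it is enough to obtain each term separately.

The noise term is Lemma 4(3). The term $Lr^2$ follows from Lemma 4(1), with $w=\frac h4(1,\dots,1)$ and $\rho=r/2$. It dominates $LrR/\sqrt k$ when $k>(R/r)^2$.

For $k\le(R/r)^2$, choose
$$I=1,\quad B_1=2^{34},\quad s=6r/B_1^{3/2},\quad K=2(k+1),\quad w=0,\quad S_1=S\cap\mathbb B(0,R).$$
Then $D_1=r$, $D_1/(C_0r_1)=16/3$ and $r_1\le r/64\le H/8$. Condition (4.1) follows from our assumption on $n$.

The grid cells centered in a ball of radius $r$ lie in a ball of radius $2r$. By the volume estimate, there are at most $(2\pi e)^{n/2}\le5^n$ of them. Thus $S_1$ is $(r_1,D_1)$-porous, with $\mathcal N=S_1$. Lemma 1 provides $T$, Assumption A holds, and Theorem 2 gives $\mathrm{Risk}_k(S)\ge cLrR/\sqrt k$.

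Finally, $LR^2/k^2$ exceeds $LrR/\sqrt k$ only if $k^3<(R/r)^2$. In that range, Lemma 4(2) applies. □

### 6.2 Accumulation of errors

**Corollary 1** Let $p,q\ge0$. Suppose that for all $n$, all $k$ and all cubic grids with $r\le R$, some method with the exact oracle guarantees on $\mathcal F(L,R)$
$$E[f(y_k)-f^*]\le C'\left(\frac{LR^2}{k^p}+k^q\delta\right),\qquad\delta=Lr^2,$$
with a fixed constant $C'$. Then $q\ge p-1$.

*Proof.* Take $r=Rk^{-(p+q)/2}$ and $n$ large enough. Theorem 3 gives $c\,k^{-(p+q+1)/2}\le2C'k^{-p}$ for all $k$. □

This is the trade-off of [4], now for exact gradients of a smooth function on a grid. It has a counterpart under strong convexity.

**Corollary 2** Let $0<\mu\le L$, $\epsilon\ge Lr^2$ and $R^2=\epsilon/\mu$, with $S$ and $n$ as in Theorem 3. Consider the $\mu$-strongly convex functions in $\mathcal F(2L,R)$. Guaranteeing expected accuracy $\epsilon$ on this class requires at least
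$$c\,\frac L\mu\cdot\frac{Lr^2}\epsilon$$
calls to the exact oracle on $S$.

*Proof.* For $f\in\mathcal F(L,R)$, the function $f+\frac\mu2\|\cdot\|^2$ belongs to this class, and its oracle can be computed from that of $f$. Expected accuracy $\epsilon$ for it gives expected accuracy $3\epsilon/2$ for $f$. Theor 3 then gives $cLrR/\sqrt k\le3\epsilon/2$. □

Reaching a fixed multiple of the level $Lr^2$ therefore takes $\Omega(L/\mu)$ calls.

## 7 Arbitrary formats

### 7.1 Decomposition into porous sets

A general format may combine a grid with much finer clusters of many different sizes, so a single scale is not enough. However, (5.1) allows the ratio $D_i/r_i$ to grow with $r_i$. We can thus use scales that grow doubly exponentially, and very few of them are needed.

Let $B_1=2^{34}$, and let $B_{i+1}$ be the power of two in $[B_i^{3/2}/3,\ 2B_i^{3/2}/3)$. With $r_i,D_i$ given by (5.1), we have
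$$D_i\ge C_0r_i,\qquad2D_i\le r_{i+1}<4D_i,\qquad B_{i+1}\ge B_i^{5/4}. \tag{7.1}$$

**Lemma 5** Let $S$ be a $b$-bit format and let $r_I\le R$. There are $(r_i,D_i)$-porous sets $S_i\subset S$, for $1\le i\le I$, and a finite set $X$ with the following properties. Every point of $S\cap\mathbb B(0,R)$ belongs to some $S_i$ or is within distance $r_{I+1}$ of $X$, and
$$|X|\,r_{I+1}^n\le\big(2^b(4C_0)^Ir_1\big)^n. \tag{7.2}$$

*Proof.* Start with $X_1=S\cap\mathbb B(0,R)$, and perform the following operation for $i=1,\dots,I$. As long as some ball of radius $D_i$ contains more than $(D_i/(C_0r_i))^n$ remaining points of $X_i$, remove these points and assign them to its center. Let $X_{i+1}$ be the set of the centers used, and $\mathcal N_i$ the set of points that remain. By (7.1),
$$|X_{i+1}|\,r_{i+1}^n\le|X_i|\,(4C_0r_i)^n .$$
This gives (7.2) for $X=X_{I+1}$.

Follow the assignments from a point $x\in X_1$. If they reach $X_i$, the distance travelled is at most $D_1+\dots+D_{i-1}\le r_i$. If they end in $\mathcal N_i$, put $x$ in $S_i$. Otherwise they end in $X$. By construction, $\mathcal N_i$ satisfies Definition 1 for $S_i$. □

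### 7.2 Choice of the parameters

Let $S$ be a $b$-bit format with $b\ge3$, and let $k\le4^b$. Take
$$s=R\,2^{-b}b^{-\gamma},$$
where $\gamma$ is a large absolute constant. Since $\ell\le(\gamma+3)b$, we can choose $\gamma$ so that $200B_1\ell^{49}\le b^\gamma$ for all $b\ge3$. Equivalently,
$$200\cdot2^b\,\ell^{49}\,r_1\le R. \tag{7.3}$$
We assume $n\ge b^C4^b$, which ensures (4.1).

**Number of scales.** Let $J$ be the number of indices $i$ with $r_i\le R$. By (7.1), $J\le5\ln\ell$. Hence $2^J\le\ell^4$ and $(4C_0)^J\le\ell^{49}$.

Put $K=2^J(k+1)$ and $H=R/(4\sqrt K)$. By (7.3), $r_1\le H/8$. Let $I\le J$ be the largest index with $r_I\le H/8$. Lemma 5 provides the sets $S_i$ and $X$, and Lemma 1 provides $T$. The first two parts of Assumption A hold.

**Choice of the center.** Put $\rho=r_{I+1}+2H$. By maximality of $I$, we have $\rho\le17r_{I+1}$.

Fix $z\in X$, and consider the points $w\in\mathbb B(0,R/2)$ with $\|P(w-z)\|\le\rho$. Covering their components in $T$ shows that they lie in $(1+R/\rho)^m\le e^n$ balls of radius $2\rho$. By (7.2) and (7.3), the union of these sets over $z\in X$ occupies a fraction of the volume of $\mathbb B(0,R/2)$ that is at most
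$$|X|\left(\frac{68e\,r_{I+1}}R\right)^n\le\left(\frac{68e\,2^b\ell^{49}r_1}R\right)^n<1 .$$

Choose $w$ outside this union. A point $x$ with $\|P(x-w)\|\le2H$ then cannot be within distance $r_{I+1}$ of $X$. By Lemma 5, the third part of Assumption A holds.

Theorem 2 now gives
$$\mathrm{Risk}_k(S)\ge b^{-C}\,\frac{2^{-b}LR^2}{\sqrt k}\qquad(k\le4^b). \tag{7.4}$$

**Theorem 4** Let $b\ge3$.

1. If $n\ge b^C4^b$, then every $b$-bit format $S$ satisfies, for all $k\ge1$,
$$\mathrm{Risk}_k(S)\ge b^{-C}LR^2\left(\frac1{k^2}+\frac{2^{-b}}{\sqrt k}\right)+c\,4^{-b}LR^2 .$$
2. In every dimension, there is a $b$-bit format $S$ such that, for all $k\ge1$,
$$\mathrm{Risk}_k(S)\le LR^2\left(\frac8{k^2}+\frac{28\cdot2^{-b}}{\sqrt k}+49\cdot4^{-b}\right).$$

*Proof.* 1. By a volume comparison, the balls of radius $2^{-b}R/4$ centered in $S$ do not cover $\mathbb B(0,R/2)$. Lemma 4(1) therefore gives the last term.

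This also yields the middle term for $k>4^b$, and (7.4) yields it for $k\le4^b$. The first term exceeds the middle one only if $k^3<4^b$, in which case Lemma 4(2) applies.

2. Take $r=7\cdot2^{-b}R\le R$, $h=2r/\sqrt n$ and $S=h\mathbb Z^n\cap\mathbb B(0,2R)$. The cells centered in $S$ lie in $\mathbb B(0,3R)$, so $|S|\le\big(3R\sqrt{2\pi e}/(2r)\big)^n\le2^{bn}$. Every point of $\mathbb B(0,R)$ is within distance $r$ of $S$, and Theorem 1 applies. □

### 7.3 How many bits does acceleration need?

Put $\kappa=LR^2/\epsilon\ge1$. Solving the inequalities of Theorem 4 for $k$ gives our final result.

**Corollary 3** Let $b\ge3$ and $n\ge b^C4^b$. If $k$ exact calls on a $b$-bit format guarantee expected accuracy $\epsilon$ on $\mathcal F(L,R)$, then
$$4^b\ge c\kappa\qquad\text{and}\qquad k\ge b^{-C}\left(\sqrt\kappa+\frac{\kappa^2}{4^b}\right).$$
Conversely, if $4^b\ge C\kappa$, then $C(\sqrt\kappa+\kappa^2/4^b)$ calls on a truncated cubic grid suffice.

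For large $\kappa$ and $n\ge\kappa^{3/2}(\ln\kappa)^C$, the dimension condition holds for all $3\le b\le\frac34\log_2\kappa$. We then have the following conclusions.

- The smallest precision at which the problem can be solved is $b=\frac12\log_2\kappa+O(1)$. At this precision, every method needs $\kappa$ calls up to logarithmic factors, as the plain gradient method does.
- Each additional bit divides the optimal number of calls by four, up to an overall logarithmic factor, until this number reaches $\sqrt\kappa$.
- The complexity $O(\sqrt\kappa)$ requires $b\ge\frac34\log_2\kappa-O(\log\log\kappa)$, and $b=\frac34\log_2\kappa$ is sufficient.

**Remark 4** The absolute constants in the lower bounds and dimension conditions are very conservative. We do not know whether the factor $b^C$ can be removed for arbitrary formats. The optimal rate for the continuous random translations of Remark 2 is not determined here.
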